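# On the undecidability of stopping between two disorders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random sequence with finitely many values changes its law at two unobservable moments $\theta_1\le\theta_2$, and the observer wants to stop between them with maximal probability. Szajowski described the optimal stopping set by a limiting procedure and asked for simplifications and for algorithms constructing it. We show that no general exact algorithm exists. For every geometric *a priori* distribution of his model with rational, non-degenerate parameters, either stopping at time zero is optimal whatever the laws of the observations, or no algorithm can compare the optimal probability with a given rational number. This holds already for independent observations with positive rational probabilities on an alphabet of a fixed, large size. In the second case the optimal threshold can be transcendental, and it is undecidable whether it is rational and whether a finite automaton can carry out an optimal rule. For Markov observations, with the initial probability of disorder as a part of the input, membership in the stopping set is undecidable. The same results hold for Shiryaev's problem with one disorder. They concern exact solutions only; approximations remain computable.

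*MSC:* Primary 60G40, 62L15; Secondary 03D35.

## 1. Introduction

Let a sequence $X=\{X_n,\ n\ge0\}$ be observed term by term, and let its transition law be replaced at two random moments $\theta_1\le\theta_2$. The three laws and the distribution of $(\theta_1,\theta_2)$ are known. We ask whether the best way of stopping between these moments can be found exactly when the whole model is given by finitely many rational numbers.

Shiryaev [9] solved the Bayesian problem with one disorder and independent observations: one stops when the *a posteriori* probability of the disorder reaches a threshold. Yakir [15] treated finite Markov chains. The probability maximizing criterion is due to Bojdecki [1], and it was applied to two disorders by Yoshida [16] and Szajowski [11]. Related criteria for changes of finite duration have been studied by Tartakovsky et al. [14] and Tajer and Heydari [13].

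In [12] Szajowski allowed the two disorders to coincide. He obtained the optimal set $B^*$ for stopping between them from the limit of a recursively defined sequence of functions. In Sections 4.2 and 6 of that paper he suggested that special cases should have simpler solutions, and pointed to the need for algorithms constructing $B^*$.

The undecidability results known to us concern richer models. Madani, Hanks and Condon [4] proved that the control of partially observed Markov chains is undecidable. They used the emptiness problem for probabilistic automata, which Rote [7] has shown to be undecidable with seven states, or six if rational outputs are allowed. Kiefer [3] deduced from the same problem that the total variation distance of two hidden Markov models cannot be compared with a rational number. In these reductions the computation is stored in a multidimensional vector of probabilities. For decision processes with one counter, Piribauer and Baier [6] proved hardness relative to the positivity problem for linear recurrences. The disorder problem seems to leave no room for such constructions: the observer has no influence on the data, the sufficient statistic is one number, and the solution is one threshold.

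This paper shows that the threshold itself can hold a whole computation. The kinks of the value function are preimages of the threshold under the maps which update the statistic. The threshold, in turn, solves an equation whose coefficients are sums over these kinks. We choose the distributions so that taking preimages shifts a sequence of digits determined by the threshold. A nonzero digit at place $n$ then forces the next one to appear at place $g(n)$, where $g$ is one step of a register machine.

The problems are stated in Section 2 and reduced to an equation for the threshold in Section 3. Section 4 contains the construction. The main results are in Section 5: Theorems 5.1 and 5.2 for independent observations, and Theorem 5.3 for the set $B^*$ under Markov observations.

## 2. Formulation of the problems

We use the model of [12] with a finite state space $\mathbb E$. Let $\pi,\rho\in[0,1)$ and $p_1,p_2\in(0,1)$. Write $\bar\pi=1-\pi$, $\bar\rho=1-\rho$ and $q_i=1-p_i$. The variables $\theta_1$ and $\theta_2-\theta_1$ are independent, and for $j\ge1$

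$$
\begin{aligned}
\mathbf P(\theta_1=0)&=\pi, & \mathbf P(\theta_1=j)&=\bar\pi p_1^{j-1}q_1,\\
\mathbf P(\theta_2-\theta_1=0)&=\rho, & \mathbf P(\theta_2-\theta_1=j)&=\bar\rho p_2^{j-1}q_2 .
\end{aligned}
$$

Given $(\theta_1,\theta_2)$, the sequence $X$ is a Markov chain starting from $X_0=x$. The term $X_n$ is drawn from $f^0_{X_{n-1}}$ if $n<\theta_1$, from $f^1_{X_{n-1}}$ if $\theta_1\le n<\theta_2$, and from $f^2_{X_{n-1}}$ if $n\ge\theta_2$. All probabilities $f^i_x(y)$ are positive. We speak of *independent observations* when they do not depend on $x$. Stopping times refer to the filtration $\mathcal F_n=\sigma(X_0,\dots,X_n)$.

### 2.1. Stopping between the disorders

Problem A, the subject of Section 4 of [12], is to find

$$V=\sup_\tau \mathbf P_x(\theta_1\le\tau<\theta_2).$$

For this problem we put $\ell=p_2/q_2$ and $\pi^\circ=1/(1+q_2)$.

### 2.2. Quickest detection of one disorder

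Let $\theta_2=\infty$, which corresponds to $\rho=0$ and $p_2=1$, and let $\eta>0$ be the cost of delay. Problem B, that of Shiryaev, is to find

$$V=\inf_\tau\,[\mathbf P_x(\tau<\theta_1)+\eta\,\mathbf E_x(\tau-\theta_1)^+].$$

Here we put $\ell=1/\eta$ and $\pi^\circ=1/(1+\eta)$.

Both problems will be treated together, and in both $\beta=\ell/q_1$. A stopping time is a *finite-state rule* if it is the first moment at which some deterministic finite automaton, reading $X_1,X_2,\dots$, is in a designated set of states.

## 3. On the *a posteriori* odds and the value function

Let $\mathbf P^0$ be the law of the chain with transitions $f^0$. Define

$$
\lambda_x(y)=\frac{p_2f^1_x(y)}{p_1f^0_x(y)},\qquad R_0=\frac{p_2\pi}{q_1\bar\pi},\qquad R_n=\lambda_{X_{n-1}}(X_n)(1+R_{n-1}),
$$

$$J(\tau)=\mathbf E^0\sum_{n<\tau}p_1^n(\ell-R_n).$$

The first lemma is the usual change of measure.

**Lemma 3.1.** *For every stopping time $\tau$, the probability of success in Problem A equals $\bar\rho\,(\pi+\bar\pi J(\tau)/\beta)$, and the risk in Problem B equals $\bar\pi\,(1-J(\tau)/\beta)$.*

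*Proof.* Let $Z_n$ be the density of $\mathbf P_x(\,\cdot\cap\{\theta_1\le n<\theta_2\})$ with respect to $\mathbf P^0$ on $\mathcal F_n$. Then $Z_0=\bar\rho\pi$ and

$$Z_n=\frac{f^1_{X_{n-1}}(X_n)}{f^0_{X_{n-1}}(X_n)}\,\bigl(p_2Z_{n-1}+\bar\rho\bar\pi p_1^{n-1}q_1\bigr).$$

Hence $Z_n=\bar\rho\bar\pi q_1p_2^{-1}p_1^nR_n$.

In Problem A we have $\mathbf E^0(p_1^{n+1}R_{n+1}\mid\mathcal F_n)=p_2p_1^n(1+R_n)$. So $\sum_n\mathbf E^0p_1^nR_n<\infty$, and the conditional increment of $p_1^nR_n$ is $q_2p_1^n(\ell-R_n)$. Optional stopping gives $\mathbf E^0(p_1^\tau R_\tau;\tau<\infty)=R_0+q_2J(\tau)$. This proves the first formula.

In Problem B we have

$$\mathbf P_x(\tau<\theta_1)=\bar\pi\,\mathbf E^0p_1^\tau=\bar\pi\Bigl(1-q_1\mathbf E^0\sum_{n<\tau}p_1^n\Bigr),\qquad \mathbf E_x(\tau-\theta_1)^+=\mathbf E^0\sum_{n<\tau}Z_n .$$

These give the second formula. ∎

In the notation of [12], $R_n=\frac{p_2}{q_1}(\Pi^1_n-\Pi^2_n)/(1-\Pi^1_n-\Pi^{12}_n)$. The law $f^2$ plays no role and may be chosen arbitrarily from now on.

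Let $D(x,r)=\sup_\tau J(\tau)$ for $X_0=x$ and $R_0=r\ge0$. Then $0\le D\le\beta$, and standard optimal stopping theory [9] gives

$$
D(x,r)=\Bigl[\ell-r+p_1\sum_yf^0_x(y)\,D\bigl(y,\lambda_x(y)(1+r)\bigr)\Bigr]^+. \tag{3.1}
$$

The right side is a contraction with constant $p_1$. Hence $D$ is the only bounded solution, and it is continuous and nonincreasing in $r$. The bracket in (3.1) has a unique zero $b(x)\in[\ell,\beta]$. It is optimal to stop when $(X_n,R_n)$ first enters

$$B^*=\{(x,r):D(x,r)=0\}=\{(x,r):r\ge b(x)\}.$$

Note that $R_0<\beta$ if and only if $\pi<\pi^\circ$.

For independent observations we write $D(r)$ and $b$, and we call the elements of $\mathbb E$ *letters*. A letter $y$ has *position* $\lambda=\lambda(y)$ and *weight* $\omega=p_1f^0(y)$. Any finite list of positive pairs $(\lambda,\omega)$ with

$$\sum\omega=p_1,\qquad\sum\omega\lambda=p_2 \tag{3.2}$$

comes from a model, namely from $f^0=\omega/p_1$ and $f^1=\omega\lambda/p_2$.

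To test a candidate $b>0$ for the threshold we follow its preimages, as in Sondik's study of finitely transient policies [10]. For a point $c\in(0,b]$ we call a letter

- *high* if $c/\lambda-1\le0$,
- *active* if $0<c/\lambda-1<b$,
- *low* if $c/\lambda-1\ge b$.

Let $F_0(c)$ and $F_1(c)$ be the sums of $\omega$ and of $\omega\lambda$ over the low letters.

We build a tree whose nodes have a position $c$ and a mass $m$. The root has position $b$ and mass $1$. A node $(c,m)$ has one child $(c/\lambda-1,\ m\omega\lambda)$ for each active letter. Summing over all nodes, put

$$S_0=\sum m\,cF_0(c),\qquad S_1=\sum m\,F_1(c),\qquad \Psi(r)=\sum m\,(c-r)^+ .$$

**Lemma 3.2.** *Suppose that the tree has finite total mass, that $S_1<1$, and that*

$$b-S_0=\ell-(1+\ell)S_1. \tag{3.3}$$

*Then $D=k\Psi$ with $k=1/(1-S_1)$, and $b$ is the optimal threshold.*

*Proof.* Let $0\le r\le b$. For a node $(c,m)$ and a letter $(\lambda,\omega)$ consider the term $m\omega(c-\lambda(1+r))^+$. It vanishes for a high letter. For an active letter it is the term of the corresponding child in $\Psi(r)$. For a low letter it equals $m\omega(c-\lambda(1+r))$. Therefore

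$$\sum\omega\,\Psi(\lambda(1+r))=\Psi(r)-(b-r)+S_0-(1+r)S_1=\Psi(r)-(1-S_1)(\ell-r),$$

where the second equality is (3.3). Thus the bracket in (3.1), computed for $k\Psi$, equals $k\Psi(r)$ on $[0,b]$. It is strictly decreasing and vanishes at $b$, so it is negative for $r>b$, where $\Psi=0$. Hence $k\Psi$ is the bounded solution of (3.1). ∎

## 4. Construction of the distributions

In this section we fix rational numbers $p_1\in(0,1)$, $p_2\in(0,1]$, $\ell>0$ and $r_*\in[0,\beta)$, and a sign $\sigma\in\{-1,1\}$. We put $\iota=1$ if $r_*=0$, and $\iota=0$ otherwise.

### 4.1. Coding of a computation

The following coding is due to Minsky [5] and Conway [2].

**Lemma 4.1.** *There are an integer $M$, numbers $\alpha_1,\dots,\alpha_M\in\mathbb Q_{>0}\cup\{\infty\}$ and an undecidable set $\mathcal H$ of positive integers with the following property. For any positive integer $K\equiv1\pmod M$ define*

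$$g(n)=K\alpha_in\qquad\text{for } n\ge1,\ n\equiv i \pmod M .$$

*Then $g(n)$ is an integer or $\infty$, and the orbit $n_0,g(n_0),g(g(n_0)),\dots$ reaches $\infty$ if and only if $n_0\in\mathcal H$.*

*Proof.* By [5] there is a register machine, with increments and with decrements guarded by zero tests, whose halting from a given configuration is undecidable. Assign distinct primes to its instructions and registers, and let $M$ be their product. Code a configuration by the prime of the current instruction times the register primes raised to the contents of the registers.

Suppose that $i$ is divisible by exactly one instruction prime, and that this instruction is not the halt. One step multiplies a code congruent to $i$ by a positive rational number $\alpha_i$. This number depends only on $i$, and its denominator divides $\gcd(i,M)$. For all other $i$ put $\alpha_i=\infty$. This proves the claim for $K=1$. A general $K$ multiplies the $j$th term of the orbit by $K^j$ and changes no residue. ∎

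The input of our construction is a positive integer $n_0$. We take $K$ so large that $g(n)\ge3n$, and we denote the finite terms of the orbit by $n_0<n_1<\cdots$. Let $d_n=1$ if $n$ is one of them, and $d_n=0$ otherwise. For integers $B,L\ge2$ and $n\ge0$ put

$$
\xi_n=\sum_{i\ge n}d_iB^{n-i},\qquad t_n=\sum_{i\ge n}L^{d_i}B^{n-i}=\frac B{B-1}+(L-1)\xi_n,\qquad u_n=\frac{t_n}{L^{d_n}} .
$$

Write $\xi=\xi_0=\sum_jB^{-n_j}$. We have

$$0<u_n-1=\frac{t_{n+1}}{BL^{d_n}}\le\frac{2L}B. \tag{4.1}$$

### 4.2. The letters and their tree

Fix rational numbers $r_*<r_1<r_2<r_3<\beta$ and an integer $Q\ge\beta+2$. Put $L=4Q$, $I=4M^2+2$ and

$$\kappa_1=\frac1{2Q},\quad\kappa_2=\frac1Q,\quad\kappa_3=\frac1{1+r_1},\quad\kappa_4=\frac1{1+r_2},\quad\kappa_5=\frac1{1+r_*/2}.$$

Five more positive rational parameters are chosen in this order:

$$\varepsilon\text{ small},\qquad w\text{ small},\qquad B\text{ large},\qquad\zeta\text{ small},\qquad K\text{ large}.$$

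Every condition imposed on one of them involves only the fixed data and the earlier parameters. None involves $n_0$. We write

$$a_0=p_1-2\varepsilon,\quad a_1=2\varepsilon a_0,\quad\gamma=\zeta^2,\quad x_h=\varepsilon L^{-h},\quad e_h=\frac1{Bx_h},\quad\lambda_h=\frac{e_h}{1-e_h},$$

where $1\le h\le 2I$. The first conditions are

$$
\varepsilon<\frac{p_1}4,\quad 3\varepsilon Q<r_1,\quad e_{2I}\le\frac12,\quad\lambda_{2I}\le\frac{x_{2I}}L,\quad\frac{2LQ}B<r_3-r_2,\quad\gamma B<1. \tag{4.2}
$$

If $r_*>0$, we also require that $3\varepsilon Q<r_*/2$ and $2LQ/B<r_*/2$.

Let $P$ be a rational stochastic matrix on $\{1,\dots,I\}$, and write $P_n(v)=P^n(1,v)$. Let $z_{hi}\in(0,2)$ for $h\le2I$ and $i\le5$. The matrix and these numbers will be chosen in Section 4.3, and all estimates are uniform in them. The letters are as follows.

| Kind | Indices | Position $\lambda$ | Weight $\omega$ |
|---|---|---|---|
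| link | $h\le2I$ | $\lambda_h$ | $\zeta/\lambda$ |
| transition | $d\in\{0,1\}$, $P(v,v')>0$ | $x_{2v-d}(1-e_{2v'-d})$ | $\zeta P(v,v')w^{2v-2v'}/\lambda$ |
| tuning | $h\le2I$, $i\le5$ | $\kappa_ix_h$ | $w^hz_{hi}/x_h$ |
| bulk | two letters | $\varepsilon$ and $3\varepsilon$ | see below |
| root | one letter | $\lambda^\circ$ | $\varepsilon$ |
| top | one letter | $\lambda^*$ | $\varepsilon$ |

Let $W_0$ and $W_1$ be the sums of $\omega$ and of $\omega\lambda$ over the first three kinds. Then $W_1\le\varepsilon W_0$. We take $w$, and later $\zeta$, so small that $W_0<a_0/3$. The bulk letters at $\varepsilon$ and $3\varepsilon$ receive the positive weights

$$\tfrac12(a_0-3W_0+W_1/\varepsilon)\qquad\text{and}\qquad\tfrac12(a_0+W_0-W_1/\varepsilon).$$

The letters of the first four kinds will be called *small*. Over them we have $\sum\omega=a_0$ and $\sum\omega\lambda=a_1<1/2$.

*Group $h$* consists of the five tuning letters with index $h$ and the transition letters with $2v-d=h$. Its positions lie in $[x_h/(2Q),x_h]$.

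Assume for the moment that

$$r_3<\lambda^\circ<b<\beta+1<\lambda^*. \tag{4.3}$$

Let $\mathcal T$ be the tree grown by the rule of Section 3 from a node of mass $1$ at $c_0=x_2t_0$. We call this node a *main node of type $(0,1)$*.

**Lemma 4.2.** *All nodes of $\mathcal T$ lie below $r_3$, and they are of the following three kinds.*

*(a) A main node of type $(n,v)$ lies at $x_{2v}t_n=x_hu_n$, where $h=2v-d_n$. Its low letters are the link letters, the groups with index greater than $h$, and the tuning letters $(h,1)$ and $(h,2)$. Its children are three leaves, given by the tuning letters $(h,i)$ for $i=3,4,5$, and one link node for each $v'$ with $P(v,v')>0$.*

*(b) That link node lies at $\lambda_{h'}(1+x_{2v'}t_{n+1})$, where $h'=2v'-d_n$. Its low letters are the link letters with index less than $h'$. Its only child is a main node of type $(n+1,v')$.*

*(c) The leaves lie at $u_n/\kappa_i-1$ and have no children. They lie above $r_*$, except when $i=5$ and $r_*>0$. Their low letters are all the small letters, except when $i=5$ and $r_*=0$, in which case there are none.*

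*Main nodes and link nodes lie below $\varepsilon$. The main nodes of type $(n,v)$ have total mass $\gamma^nw^{2-2v}P_n(v)$, and $\mathcal T$ has total mass at most $2$.*

*Proof.* Since $1+b<Q$, a letter is low for $c$ whenever $\lambda\le c/Q$.

*Ad (a).* By (4.1) and (4.2) the node lies in $(x_h,2x_h]$. The groups with smaller index have positions at least $Lx_h/(2Q)=2x_h$, so they are high. So are the bulk, root and top letters. The groups with greater index and the link letters have positions at most $x_h/L$, so they are low. The tuning letters $(h,1)$ and $(h,2)$ are low as well.

By (4.1) we have $u_n-1=e_{h'}x_{2v'}t_{n+1}$. So a transition letter of group $h$ leads to

$$\frac{u_n}{1-e_{h'}}-1=\lambda_{h'}(1+x_{2v'}t_{n+1}).$$

This point and the three points in (c) belong to $(0,r_3)$, as the next two paragraphs show. Hence the remaining letters of group $h$ are active.

*Ad (b).* The node lies in $(\lambda_{h'},2\lambda_{h'})$. We have $\lambda_{j+1}\ge L\lambda_j$, and every letter other than a link has position at least $x_{2I}/(2Q)\ge2\lambda_{2I}$. So the links with smaller index are low, the link $h'$ leads to $x_{2v'}t_{n+1}$, and all other letters are high.

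*Ad (c).* For $i=3,4,5$ the leaf exceeds $r_1$, $r_2$, $r_*/2$, respectively, by a positive amount less than $2LQ/B$. The first two leaves therefore lie in $(r_1,r_3)$. If $r_*>0$, the last one lies in $(r_*/2,r_*)$. All these points exceed $3\varepsilon Q$, so the small letters are low for them and the other two letters are high. If $r_*=0$, the last leaf lies at $u_n-1\le2L/B<e_1<\lambda_1$, so every letter is high.

The two steps from type $(n,v)$ to type $(n+1,v')$ multiply the mass by $\zeta^2P(v,v')w^{2v-2v'}$. This gives the masses of the main nodes. Only small letters are active in $\mathcal T$, so the mass of each generation is at most $a_1<1/2$ times that of the previous one. ∎

In particular $\mathcal T$, together with the values of $F_0$ and $F_1$ on it, is the same for all $b,\lambda^\circ,\lambda^*$ satisfying (4.3). So we can define the vector $T=(T_0,T_1,T_2)$ before choosing these three numbers:

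$$T_0=\sum_{\mathcal T}m\,cF_0(c),\qquad T_1=\sum_{\mathcal T}m\,F_1(c),\qquad T_2=\sum_{\mathcal T}m\,(c-r_*)^+-\iota c_0 .$$

The subtraction in $T_2$ removes the term of the initial node. Now put

$$
\lambda^\circ=\frac{\ell-(1+\ell)a_1}{(1-a_0)(1+c_0)-\varepsilon T_0+\varepsilon(1+\ell)T_1},\qquad b=\lambda^\circ(1+c_0),\qquad\lambda^*=\frac{p_2-a_1}\varepsilon-\lambda^\circ. \tag{4.4}
$$

**Lemma 4.3.** *If $\varepsilon$ is small enough, then (3.2) and (4.3) hold and $b$ is the optimal threshold. The kinks of $D$ are $b$ and the positions of the nodes of $\mathcal T$. With $k=(1-a_1-\varepsilon\lambda^\circ T_1)^{-1}$ we have*

$$D(r)=k(b-r)\qquad\text{for } r_3\le r\le b, \tag{4.5}$$

$$D(r_*)=k\lambda^\circ\bigl[1+(1+\iota\varepsilon)c_0+\varepsilon T_2\bigr]-kr_* . \tag{4.6}$$

*Proof.* By Lemma 4.2 we have $0<c_0<\varepsilon$, $0\le T_0\le2\beta$ and $0\le T_1\le1$. As $\varepsilon\to0$, it follows that $\lambda^\circ$ and $b$ tend to $\ell/q_1=\beta$ and that $\lambda^*\to\infty$, uniformly in all later choices. This gives (4.3). The equalities (3.2) follow from the definitions of $a_0$ and $\lambda^*$.

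For the point $b$ the small letters are low and the top letter is high. The root letter is active and gives a child of mass $\varepsilon\lambda^\circ$ at $c_0$. Hence

$$S_0=a_0b+\varepsilon\lambda^\circ T_0,\qquad S_1=a_1+\varepsilon\lambda^\circ T_1 .$$

For small $\varepsilon$ we have $S_1<1$, and (3.3) is exactly the definition of $\lambda^\circ$. All the claims now follow from Lemma 3.2. ∎

### 4.3. Choice of the weights

So far $\lambda^\circ$ is a real number which depends on the whole orbit of $n_0$. We shall choose $P$ and $z_{hi}$ so that it becomes a rational number which can be computed without following the orbit.

Let $\mathcal A$ be the five-dimensional space of affine maps $\mathbb R\to\mathbb R^3$ whose middle coordinate is constant. It contains the maps

$$
\begin{aligned}
Y_i(u)&=(u,\ \kappa_i,\ 0), && i=1,2,\\
Y_i(u)&=\bigl(a_0(u-\kappa_i),\ a_1\kappa_i,\ u-(1+r_*)\kappa_i\bigr), && i=3,4,\\
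Y_5(u)&=\bigl(a_0(u-\kappa_5),\ a_1\kappa_5,\ 0\bigr) && \text{if } r_*>0,\\
Y_5(u)&=(0,\ 0,\ u-1) && \text{if } r_*=0.
\end{aligned}
$$

They form a basis. Indeed, $Y_1$ and $Y_2$ span the maps $(su,s',0)$. Modulo this span, a map is determined by the constant term of its first coordinate and by the slope and constant term of its last coordinate. In these three coordinates $Y_3$ and $Y_4$ span the plane through $(0,1,0)$ and $(a_0,0,1+r_*)$. The map $Y_5$ is $(-a_0\kappa_5,0,0)$ or $(0,1,-1)$, and neither lies in that plane.

We give $\mathcal A$ the maximum norm in this basis and put $Y=Y_1+\dots+Y_5$. The next lemma obtains signed terms as small perturbations of a dominant positive term. This device is familiar from Turakainen's work on stochastic automata [17].

**Lemma 4.4.** *Let $w$ and $\zeta$ be small enough. From $P$ and any rational $\Delta_1,\dots,\Delta_I\in\mathcal A$ of norm at most $1/4$ one can compute rational numbers $z_{hi}\in(0,2)$ such that*

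$$
T=w^2\sum_{n\ge0}\gamma^nw^{-d_n}Y(u_n)+w\sum_j\gamma^{n_j}\sum_vP_{n_j}(v)\,\Delta_v(u_{n_j}). \tag{4.7}
$$

*Proof.* Assign to each main node its own terms in $T_0$ and $T_1$, all three terms of its children, and the terms of its grandchildren in $T_2$. By Lemma 4.2 every term of $T$ is assigned exactly once.

Consider a main node at $x_hu$, where $h=2v-d$. Per unit of its mass, the assigned vector is

$$
G_h(u)=w^h\sum_{i=1}^5z_{hi}Y_i(u)+\sum_{j>h}w^j\sum_{i=1}^5z_{ji}\,(L^{j-h}u,\ \kappa_i,\ 0)+H_h(u).
$$

The first sum comes from the two low tuning letters of group $h$ and from the three leaves. The second comes from the tuning letters of the groups $j>h$. The remainder is

$$
H_h(u)=\sum\omega\,(x_hu,\ \lambda,\ 0)+\zeta\sum_{v'}P(v,v')w^{2v-2v'}\bigl(c'F_0(c'),\ F_1(c'),\ \iota(c'+\zeta c'')\bigr).
$$

Here the first sum runs over the low link and transition letters. In the second, $h'=2v'-d$, and $c''=(u-1)/e_{h'}$ and $c'=\lambda_{h'}(1+c'')$ are the positions of the grandchild and of the link node. By Lemma 4.2(b) the numbers $F_0(c')$ and $F_1(c')$ depend only on $h'$. Thus $H_h$ is a rational element of $\mathcal A$. It involves neither the orbit nor the numbers $z_{ji}$, and it is $O(\zeta)$ uniformly in $P$.

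Choose $w$ so that, for each $h$, the second sum in $G_h$ has norm at most $w^h/4$ whenever all $z_{ji}\in(0,2)$. Choose $\zeta$ so that $\|H_h\|\le w^h/4$ for each $h$. For $h=2I,2I-1,\dots,1$ in turn, solve the equation

$$G_h=w^h(Y+d\,\Delta_v),\qquad h=2v-d,$$

for $z_{h1},\dots,z_{h5}$. Since the $Y_i$ form a basis, there is a unique solution. It is rational and satisfies $|z_{hi}-1|\le3/4$. Finally, multiply $G_{2v-d_n}(u_n)$ by the mass $\gamma^nw^{2-2v}P_n(v)$ and sum over $n$ and $v$. This gives (4.7). ∎

The perturbation at the place $n_j$ will now cancel the unwanted terms of the *next* place $n_{j+1}$, and supply a prescribed multiple of $B^{-n_{j+1}}$ instead. This is possible because $n_{j+1}$ is a linear function of $n_j$ on each residue class.

**Lemma 4.5.** *Fix $\Theta\in\mathbb Q^3$. If $K\equiv1\pmod M$ is large enough, there is a matrix $P$ with the following property. From $n_0$ one can compute rational numbers $z_{hi}\in(0,2)$ and a vector $\bar T\in\mathbb Q^3$ such that*

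$$T=\bar T+\xi\,\Theta+(0,0,\sigma\chi), \tag{4.8}$$

*where $\chi>0$ for $n_0\in\mathcal H$ and $\chi=0$ for $n_0\notin\mathcal H$. The set of nonzero entries of $P$ depends only on the data of Lemma 4.1.*

*Proof.* Put $\mu=\gamma B<1$, $\Gamma=\sum_j\gamma^{n_j}$ and $\Gamma'=\sum_j\gamma^{n_j}\xi_{n_j}$. The first sum in (4.7) equals

$$w^2\sum_n\gamma^nY(t_n)+\sum_j\gamma^{n_j}\bigl[wY(t_{n_j}/L)-w^2Y(t_{n_j})\bigr].$$

The number $t_n$ is a rational affine function of $\xi_n$. So by (A.1) in the Appendix this expression has the form

$$C_0+C_1\xi+C_2\Gamma+C_3\Gamma', \tag{4.9}$$

with vectors $C_i\in\mathbb Q^3$ which depend neither on $K$ nor on $n_0$. The middle coordinate of $C_3$ is zero, because that of $Y$ is constant.

Let $\psi(u)=\bigl(Lu-\frac B{B-1}\bigr)/(L-1)$, so that $\psi(u_{n_j})=\xi_{n_j}$. Define four elements of $\mathcal A$:

$$U_1=\Theta-C_1-\mu^{n_0}C_3,\quad U_2=-C_2,\quad U_3(u)=(1-\psi(u))\,C_3,\quad U_4=(0,0,\sigma).$$

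Their norms are bounded uniformly in $K$ and $n_0$. For $n\ge1$ define

$$
\phi_1(n)=\gamma^{-n}B^{-g(n)},\quad\phi_2(n)=\gamma^{g(n)-n},\quad\phi_3(n)=\mu^{g(n)-n},\quad\phi_4(n)=K^{-1}\mathbb I_{\{g(n)=\infty\}}, \tag{4.10}
$$

where the first three are zero if $g(n)=\infty$.

On each residue class $\phi_s$ is a geometric sequence. Precisely, for large $K$ and $1\le i\le M$,

$$\phi_s(i+aM)=\phi_s(i)\,\delta_{si}^{\,a},\qquad a=0,1,\dots$$

Here $\delta_{si}$ is a rational number in $(0,1)$ if $s\le3$ and $\alpha_i<\infty$, and we take $\delta_{si}=1$ otherwise. Moreover, each $\phi_s(i)$ is rational and tends to $0$ as $K\to\infty$.

We now define $P$. The state $I$ is absorbing. The $4M^2$ states other than $1$ and $I$ are labelled $(s,i,l)$, with $1\le s\le4$ and $1\le i,l\le M$. The transitions are these:

- from $1$ to each $(s,i,1)$ with probability $1/(4M)$;
- from $(s,i,l)$ to $(s,i,l+1)$ with probability $1$, if $l<M$;
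- from $(s,i,M)$ to $(s,i,1)$ with probability $\delta_{si}$, and otherwise to $I$.

Then $P_n(s,i,i)=\delta_{si}^{\,a}/(4M)$ for $n=i+aM$, and $P_n(s,i,i)=0$ for all other $n$. Put

$$\Delta_{(s,i,i)}=4Mw^{-1}\phi_s(i)\,U_s,$$

and $\Delta_v=0$ for the other states. For large $K$ all these norms are at most $1/4$, whatever $n_0$ is. So Lemma 4.4 applies, and $w\sum_vP_n(v)\Delta_v=\sum_s\phi_s(n)U_s$ for $n\ge1$.

By (A.2)–(A.4) the second sum in (4.7) therefore equals

$$(\xi-B^{-n_0})\,U_1-(\Gamma-\gamma^{n_0})\,C_2-(\Gamma'-\mu^{n_0}\xi)\,C_3+\chi U_4,\qquad\chi=\sum_j\gamma^{n_j}\phi_4(n_j).$$

Adding (4.9) we obtain (4.8) with $\bar T=C_0+\gamma^{n_0}C_2-B^{-n_0}U_1$. The number $\chi$ is positive exactly when the orbit reaches $\infty$. ∎

## 5. Undecidability of the detection problems

### 5.1. Independent observations

**Theorem 5.1.** *There is an absolute constant $N$ with the following property. Fix Problem A with rational $\pi,\rho,p_1,p_2$, or Problem B with rational $\pi,p_1,\eta$. Assume that $\pi<\pi^\circ$, and fix $\sigma\in\{-1,1\}$. Then an algorithm computes, from a positive integer $n_0$, positive rational distributions $f^0,f^1$ on $N$ letters and a rational number $D_*$ such that the following holds for independent observations.*

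*(a) If $n_0\notin\mathcal H$, then $D(R_0)=D_*$, the threshold $b$ is transcendental, $D$ has infinitely many kinks, and no finite-state rule is optimal.*

*(b) If $n_0\in\mathcal H$, then $\sigma\,(D(R_0)-D_*)>0$, the threshold $b$ is rational, $D$ is piecewise linear with finitely many kinks, and some finite-state rule is optimal.*

*Proof.* Apply Section 4 with $r_*=R_0<\beta$. We have $c_0=x_2B/(B-1)+x_2(L-1)\xi$. In Lemma 4.5 take

$$\Theta=\frac{x_2(L-1)}\varepsilon\,\bigl(1-a_0,\ 0,\ -1-\iota\varepsilon\bigr).$$

Then $T_1=\bar T_1$, and $\xi$ cancels from the denominator in (4.4). Hence $\lambda^\circ$, $\lambda^*$ and $k$ are rational numbers computable from $n_0$. So are all other positions and weights, and therefore so are $f^0$ and $f^1$. The number $N$ of letters depends only on $M$ and on the set of nonzero entries of $P$.

The number $\xi$ also cancels from the bracket in (4.6). Thus

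$$D(R_0)=D_*+\sigma k\lambda^\circ\varepsilon\chi,\qquad b=b'+b''\xi,$$

where $D_*$, $b'$ and $b''>0$ are rational and computable from $n_0$. This proves the claims about $D(R_0)$.

*Ad (a).* The orbit is infinite. The $j$th partial sum of $\xi$ has denominator $B^{n_j}$, and it differs from $\xi$ by a positive amount not exceeding $2B^{-3n_j}$. So $\xi$ is irrational. By Roth's theorem [8], an irrational algebraic number has only finitely many approximations $p/q$ with error below $q^{-5/2}$. Hence $\xi$ and $b$ are transcendental. The numbers $t_n$ are pairwise distinct because $\xi$ is irrational, so the main nodes occupy infinitely many positions.

For a finite-state rule and a rational starting point, $J$ is rational or $-\infty$. Indeed, the current segment and the state of the automaton form a finite Markov chain with rational initial and transition probabilities. Its absorption probabilities and its finite mean occupation times are rational, and Lemma 3.1 expresses $J$ through them.

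Suppose that a finite-state rule is optimal. Every finite history has positive probability. So after any history during which the rule has not yet stopped, its continuation must be optimal for the current value of $R_n$. In particular it does not stop while $R_n<b$.

Let the first observation be the link letter $1$ and the second the root letter. Then

$$R_1=\lambda_1(1+r_*)<c_0,\qquad R_2=\lambda^\circ(1+R_1)\in(r_3,b).$$

The number $R_2$ is rational, and the continuation is a finite-state rule attaining $D(R_2)$. But $D(R_2)=k(b-R_2)$ by (4.5), which is irrational. This is a contradiction.

*Ad (b).* The orbit is finite, so $\xi$ is rational and $t_n$ is eventually constant. By Lemmas 4.2 and 4.3 the set $\mathcal K$ of kinks is finite. It cuts $[0,\infty)$ into finitely many intervals closed on the left, the last being $[b,\infty)$.

Each map $r\mapsto\lambda(1+r)$ sends every bounded interval of this partition into a single interval. Otherwise there would be $r<r'$ in one bounded interval and $c\in\mathcal K$ with $r<c/\lambda-1\le r'$. The letter would then be active for $c$, so that $c/\lambda-1\in\mathcal K$, which is impossible. Thus the intervals are the states of an automaton carrying out the optimal rule $\inf\{n:R_n\ge b\}$. ∎

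This settles the question for every rational *a priori* distribution admitted in Section 2.

**Theorem 5.2.** *Fix Problem A with rational $\pi,\rho,p_1,p_2$, or Problem B with rational $\pi,p_1,\eta$.*

*(a) If $\pi\ge\pi^\circ$, then $\tau=0$ is optimal for all laws of the observations.*

*(b) Let $\pi<\pi^\circ$. Consider independent observations on $N$ letters, the input being positive rational distributions $f^0,f^1$ and a rational number $V_*$. Each of the following questions is undecidable:*

1. *Is $V>V_*$? Is $V\ge V_*$? Is $V=V_*$?*
2. *Is the optimal threshold rational? Is it algebraic?*
3. *Does $D$ consist of finitely many linear pieces?*
4. *Is some finite-state rule optimal?*

*Proof.* In case (a) we have $R_0\ge\beta\ge b(x)$. In case (b), Lemma 3.1 shows that $V$ is a fixed nonconstant rational affine function of $D(R_0)$. Let $V_*$ be the image of $D_*$ under this function. By Theorem 5.1, with the appropriate sign $\sigma$, an algorithm for any of the questions would decide $\mathcal H$. ∎

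### 5.2. Markov observations and the stopping set

A change of one row in the transition matrices makes even the first decision of the observer undecidable.

**Theorem 5.3.** *Fix Problem A with rational $\rho,p_1,p_2$, or Problem B with rational $p_1,\eta$. No algorithm decides, from positive rational $N\times N$ transition matrices $f^0,f^1$, a state $x^*$ and a rational $\pi$, whether $(x^*,R_0)\in B^*$. This remains true if in each matrix all rows other than the row of $x^*$ are equal.*

*Proof.* Apply Theorem 5.1 with $\sigma=1$ and with the starting point $r_*=\min(p_2,\ell)/2$. Let $D$ be the value function of the resulting independent model. If $D_*<0$, then $n_0\in\mathcal H$, because $D\ge0$. So assume that $D_*\ge0$.

Let $x^*$ be the top letter and let $y_0$ be any other letter. Choose a rational $\omega\in(0,p_1)$ with $p_1-\omega\le p_2/(2\beta)$, and put

$$\hat r=\ell+\omega D_*,\qquad\lambda=\frac{r_*}{1+\hat r}.$$

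Change only the row of $x^*$. In this row give $y_0$ the weight $\omega$ and the position $\lambda$. Give each other letter the weight $(p_1-\omega)/(N-1)$ and the position $(p_2-\omega\lambda)/(p_1-\omega)$, which is at least $\beta$. The new row satisfies (3.2). Define

$$\tilde D(x,r)=D(r)\quad(x\ne x^*),\qquad\tilde D(x^*,r)=\bigl[\ell-r+\omega D(\lambda(1+r))\bigr]^+ .$$

These functions are bounded and vanish for $r\ge\beta$. Every transition into $x^*$ has position at least $\beta$, and so has every transition out of $x^*$ except the one to $y_0$. Hence $\tilde D$ solves (3.1) for the new model and is its value function.

Choose the rational $\pi$ for which $R_0=\hat r$. Then

$$\tilde D(x^*,\hat r)=\omega\,[D(r_*)-D_*]^+ .$$

So $(x^*,R_0)\in B^*$ if and only if $n_0\notin\mathcal H$. ∎

## 6. Final remarks

Iterating (3.1) $n$ times from zero gives $D$ with error at most $\beta p_1^n$. Thus a limiting procedure such as that of [12] yields the value to any prescribed accuracy. By Theorems 5.2 and 5.3 it cannot be replaced in general by a terminating exact procedure, or by an effectively obtainable formula whose sign can be tested.

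The other problem of [12], the immediate detection of both disorders, behaves differently. For a finite state space the functions $r^*$ and $v^*$ describing its solution satisfy discounted Bellman equations on the finite set $\mathbb E\times\mathbb E$. For rational data they are therefore rational and can be found by linear programming.

Our constant $N$ is large, and the distributions contain very small probabilities. We do not know what happens for small alphabets, for instance for Bernoulli observations. We also do not know whether, for independent observations, the threshold can be compared with a given rational number. The proof of Theorem 5.3 needs its one exceptional row.

## Appendix. Relations for lacunary series

We use the notation of Section 4.1 and of the proof of Lemma 4.5. All series converge absolutely.

**Lemma A.1.** *For a finite or infinite orbit the following formulae hold:*

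$$\sum_{n\ge0}\gamma^n\xi_n=\frac{\xi-\mu\Gamma}{1-\mu}, \tag{A.1}$$

$$\sum_j\gamma^{n_j}\phi_1(n_j)=\xi-B^{-n_0}, \tag{A.2}$$

$$\sum_j\gamma^{n_j}\phi_2(n_j)=\Gamma-\gamma^{n_0}, \tag{A.3}$$

$$\sum_j\gamma^{n_j}\phi_3(n_j)(\xi_{n_j}-1)=\Gamma'-\mu^{n_0}\xi. \tag{A.4}$$

*Proof.* Changing the order of summation turns the left side of (A.1) into

$$\sum_jB^{-n_j}\,\frac{1-\mu^{n_j+1}}{1-\mu}.$$

Since $B^{-n_j}\mu^{n_j}=\gamma^{n_j}$, this proves (A.1).

If $n_j$ is the last finite term of the orbit, the $j$th summands in (A.2)–(A.4) vanish. Otherwise $g(n_j)=n_{j+1}$ and $\xi_{n_j}-1=B^{n_j-n_{j+1}}\xi_{n_{j+1}}$. By (4.10) the three summands are then

$$B^{-n_{j+1}},\qquad\gamma^{n_{j+1}},\qquad\gamma^{n_{j+1}}\xi_{n_{j+1}} .$$

So the three sums are $\xi$, $\Gamma$ and $\Gamma'$ without their first terms. The first term of $\Gamma'$ is $\gamma^{n_0}\xi_{n_0}=\mu^{n_0}\xi$. ∎

## References

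[1] T. Bojdecki, *Probability maximizing approach to optimal stopping and its application to a disorder problem*, Stochastics 3 (1979), 61–71.

[2] J. H. Conway, *Unpredictable iterations*, in: Proceedings of the 1972 Number Theory Conference, University of Colorado, Boulder, 1972, 49–52.

[3] S. Kiefer, *On computing the total variation distance of hidden Markov models*, in: Proceedings of ICALP 2018; arXiv:1804.06170.

[4] O. Madani, S. Hanks and A. Condon, *On the undecidability of probabilistic planning and related stochastic optimization problems*, Artificial Intelligence 147 (2003), 5–34.

[5] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[6] J. Piribauer and C. Baier, *Positivity-hardness results on Markov decision processes*, TheoretiCS (2024), article 9; arXiv:2302.13675.

[7] G. Rote, *Probabilistic finite automaton emptiness is undecidable for a fixed automaton*, arXiv:2412.05198.

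[8] K. F. Roth, *Rational approximations to algebraic numbers*, Mathematika 2 (1955), 1–20.

[9] A. N. Shiryaev, *Optimal Stopping Rules*, Springer, 1978.

[10] E. J. Sondik, *The optimal control of partially observable Markov processes over the infinite horizon: discounted costs*, Operations Research 26 (1978), 282–304.

[11] K. Szajowski, *Optimal on-line detection of outside observations*, J. Statist. Plann. Inference 30 (1992).

[12] K. Szajowski, *On a random number of disorders*, Probab. Math. Statist. 31 (2011), 17–45; arXiv:0901.3795.

[13] A. Tajer and J. Heydari, *Probability-maximizing change detection: finite-window optimality*, arXiv:2609.02570.

[14] A. G. Tartakovsky, N. R. Berenkov, A. E. Kolessa and I. V. Nikiforov, *Optimal sequential detection of signals with unknown appearance and disappearance points in time*, arXiv:2102.01310.

[15] B. Yakir, *Optimal detection of a change in distribution when the observations form a Markov chain with a finite state space*, in: Change-point Problems, IMS Lecture Notes Monogr. Ser. 23 (1994), 346–358.

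[16] M. Yoshida, *Probability maximizing approach for a quickest detection problem with complicated Markov chain*, J. Inform. Optim. Sci. 4 (1983), 127–145.

[17] P. Turakainen, *Generalized automata and stochastic languages*, Proc. Amer. Math. Soc. 21 (1969), 303–309.
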